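# How often can a conservative variance estimator be right? Matching bounds for locally dependent experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harshaw, Middleton and Sävje let experimenters use background information to choose among variance estimators that stay conservative when the information is wrong. We determine how much this idea can deliver. We consider the Horvitz–Thompson effect estimator with bounded outcomes, a bounded-degree dependency graph, and marginal and nonzero joint exposure probabilities bounded away from zero. Call an estimator of the normalized variance safe if it rarely falls short by more than $\delta$, whatever the outcomes. For small $\delta$ and sufficiently large samples, the largest share of $\pm1$-valued potential outcome vectors on which a safe estimator is accurate to within $\delta$ is $\exp\{-\Theta(\delta^{-2}\log(1/\delta))\}$. This share does not vanish as the sample grows. Admissible quadratic bounds attain the order of the exponent, and no estimator of any form improves on it. In the same regime, $\Theta(\delta^{-2}\log(1/\delta))$ suitably chosen bits about the actual potential outcomes are necessary and sufficient for accuracy $\delta$.

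## 1 Introduction

The randomization variance of a treatment effect estimator involves products of potential outcomes that are never seen together. No single estimator can recover it for all potential outcomes, so experimenters use estimators that err upward. Harshaw, Middleton and Sävje (2021) observe that there are many such estimators and propose to choose among them using background information. Good information makes the chosen estimator less conservative, and bad information does not invalidate it.

This leaves open how much accuracy a given amount of information can buy. It also leaves open whether the quadratic bounds in their framework use the information well. The standard conditions for exactness, such as constant effects, restrict every unit, which suggests that the information needed should grow with the sample.

In this paper, we answer both questions for the Horvitz–Thompson estimator in experiments with bounded outcomes, bounded-degree dependence and well-behaved exposure probabilities. We ask on what share of the potential outcome vectors a valid estimator can be within $\delta$ of the normalized variance. The answer is governed by
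$$L(\delta)=\delta^{-2}\log(1/\delta).$$

Our first main result, in Section 5, is a construction. Once the sample size is of order $\delta^{-3}$, there are admissible quadratic bounds whose estimators are accurate on a share $e^{-O(L(\delta))}$ of the outcomes. The share may be measured by any prior on bounded outcomes.

Our second main result, in Section 6, is a matching impossibility theorem. For small $\delta$ and sufficiently large samples, every estimator that rarely underestimates by more than $\delta$ is accurate on at most a share $e^{-\Omega(L(\delta))}$ of the $\pm1$-valued outcomes. The theorem applies to every experiment in the class and to arbitrary functions of the data. We also prove a weaker version that needs only a sample size of order $\delta^{-3}$.

Section 7 translates these results into amounts of information. With $b$ bits, the best attainable error in large samples is of order $\sqrt{\log b/b}$. Leaving the class of quadratic bounds can improve this by at most a constant factor.

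## 2 Illustration and Preview of Main Results

Consider $n$ units that do not interfere and are treated according to independent fair coins. Let $\tau_i$ be the effect for unit $i$, and let $\hat\tau_i=2(2Z_i-1)Y_i$ be its unbiased estimate. The normalized variance of the average estimate is $v=n^{-1}\sum_i\operatorname{Var}(\hat\tau_i)$.

The Aronow–Samii estimator is $n^{-1}\sum_i\hat\tau_i^2$. With $\pm1$-valued outcomes, it exceeds $v$ by four times the proportion of units affected by treatment. By Hoeffding's inequality, it is within one of $v$ on at most a share $e^{-n/8}$ of the outcome vectors.

Now divide the units into $r$ equally sized groups, give each unit a sign $\varepsilon_i$, and use
$$\hat V=\frac1n\sum_{g=1}^r\Big(\sum_{i\in g}\varepsilon_i\hat\tau_i\Big)^2,
\qquad
\operatorname E\hat V=v+\frac1n\sum_{g=1}^r\Big(\sum_{i\in g}\varepsilon_i\tau_i\Big)^2 .$$
Every choice of signs gives a conservative estimator. Averaged over the signs, the bias is that of the Aronow–Samii estimator. However, the bias now consists of only $r$ squares, and they can all be small by chance.

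Random signs make a group's sum $\sqrt\delta$ times its usual size with probability of order $\sqrt\delta$. This happens in all groups with probability roughly $\delta^{r/2}$. The sampling error of $\hat V$ is then of order $r^{-1/2}$, so we need $r\approx\delta^{-2}$. This is the origin of $L(\delta)$, and the sample size plays no role.

We show that a version of this construction works under interference and that nothing does substantially better.

**Preview of Theorems 1 and 2.** *In a regular experiment (Definition 1), for small $\delta$ and sufficiently large $n$, the largest share of $\{\pm1\}^{2n}$ on which a $\delta$-safe estimator is $\delta$-accurate (Definition 2) lies between $e^{-CL(\delta)}$ and $e^{-cL(\delta)}$.*

## 3 Related Work

Neyman (1923) described a conservative variance estimator that is unbiased under constant effects. Aronow, Green and Lee (2014) improve it using the marginal outcome distributions, and Aronow and Samii (2017) give a bound that accommodates interference.

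The closest work is Harshaw et al. (2021). They characterize the admissible quadratic bounds and show that each is exact for some nonzero outcome vector. They also give a sufficient condition for estimating a bound consistently. We ask how large the set of outcomes can be on which the estimator itself is nearly exact.

Several papers describe where particular estimators are unbiased. Mukerjee, Dasgupta and Rubin (2018) weaken the assumption of constant effects, and Chattopadhyay and Imbens (2024) extend unbiasedness under constant effects to further designs. Klosin and Roth (2026) give an admissible estimator that is unbiased when effect totals agree across the components of the graph of unobservable pairs. Fogarty (2018) reduces bias using covariates, and Yap (2026) optimizes over conservative quadratic estimators under dependence. We know of no earlier bounds on the best attainable share or on the information required.

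Our construction has familiar ingredients. Variance estimation from group totals is classical (Wolter, 2007), and it appears under interference in Park and Wager (2026). Squaring randomly signed sums is the sketching method of Alon, Matias and Szegedy (1999) and Charikar, Chen and Farach-Colton (2004). A short message that helps when correct and cannot mislead when incorrect is a proof of proximity in the sense of Gur and Rothblum (2018).

The impossibility proof uses the invariance method of Mossel, O'Donnell and Oleszkiewicz (2010) and a transport estimate of Otto and Villani (2000). Our use of strong data processing is inspired by Hadar, Liu, Polyanskiy and Shayevitz (2019), who obtain the rate $b^{-1/2}$ for estimating a correlation with $b$ bits of trusted communication.

## 4 Safe and Accurate Variance Estimators

### 4.1 Preliminaries

An experiment has $n$ units and a random assignment $Z$ with known distribution. Correctly specified exposure mappings give each unit an exposure, and we compare exposures $e_1$ and $e_0$. Outcomes under any other exposures are held fixed throughout.

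We absorb the sign of the contrast by writing $\theta_i=y_i(e_1)$ and $\theta_{n+i}=-y_i(e_0)$. Let $O\subseteq\{1,\dots,2n\}$ be the set of observed indices, and let $\pi_k=\Pr(k\in O)$ and $\pi_{kl}=\Pr(k,l\in O)$. The Horvitz–Thompson estimator and its normalized variance are
$$\hat\tau=\frac1n\sum_{k\in O}\frac{\theta_k}{\pi_k},
\qquad
v(\theta)=n\operatorname{Var}(\hat\tau)=\frac{\theta^\top A\theta}{n},
\qquad
A_{kl}=\frac{\pi_{kl}}{\pi_k\pi_l}-1 .$$

**Definition 1.** An experiment is *regular* with parameters $d$ and $p>0$ if the following hold.

1. There is a graph on the units, of maximum degree at most $d$, such that disjoint sets of units with no edge between them have independent exposures.
2. Every $\pi_k$ is at least $p$.
3. Every $\pi_{kl}$ is either zero or at least $p^2$.

The class includes matched pairs and independently randomized clusters of bounded size. It also includes Bernoulli designs with a fixed treatment probability and neighborhood interference on a bounded-degree network. It does not include complete randomization.

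Let $\Omega$ collect the pairs with $\pi_{kl}=0$, and note that $A_{kl}=-1$ on $\Omega$. A *valid bound* is a matrix $B=A+S$, where the *slack* $S$ is positive semidefinite and equals one on $\Omega$. It is *admissible* if no other valid bound is below it in the Loewner order. Its estimator is
$$\hat V_B=\frac1n\sum_{k,l\in O}\frac{B_{kl}\theta_k\theta_l}{\pi_{kl}},
\qquad\text{with}\qquad
\operatorname E_\theta\hat V_B=v(\theta)+\frac{\theta^\top S\theta}{n}.$$

### 4.2 Safety and Accuracy

A *variance estimator* is any measurable function of the assignment, the observed outcomes and independent auxiliary randomness. Being conservative in expectation is a weak requirement on such a function, because rare large values can offset frequent underestimation. Confidence intervals depend on the realized estimate, so we define validity in probability. Fix $\alpha\in(0,1/2)$.

**Definition 2.** A variance estimator $\hat V$ is *$\delta$-safe* if
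$$\Pr_\theta\big(\hat V<v(\theta)-\delta\big)\le\alpha\qquad\text{for all }\theta\in[-1,1]^{2n}.$$
It is *$\delta$-accurate at $\theta$* if $\Pr_\theta\big(|\hat V-v(\theta)|>\delta\big)\le\alpha$.

An estimator that is asymptotically conservative in probability along every bounded sequence of outcomes is $\delta$-safe for each $\delta>0$ once $n$ is large.

The symbols $c$, $C$ and $\delta_0$ denote positive constants that depend only on $(d,p,\alpha)$ and may change between uses. Logarithms are natural. The proofs are collected in the supplement.

## 5 Constructing Bounds That Are Often Accurate

View $\Omega$ as the edge set of a graph on the $2n$ indices. An unobservable pair comes from one unit or from two adjacent units, so the degree is at most $\bar d=2d+1$. The graph may be connected, in which case its vertices cannot be grouped without cutting edges. We therefore group the edges.

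Greedily color the edges with $2\bar d^2$ colors, so that two edges of the same color neither meet nor are joined by an edge. Given an integer $r\le n$, split each color class into as few groups as possible of at most $\lceil n/r\rceil$ edges. There are at most $n\bar d$ edges, so the number of groups $E_g$ is at most $\bar dr+2\bar d^2\le3\bar d^2r$.

Give each edge an independent uniform sign, and define
$$u_g=\sum_{\{k,l\}\in E_g}\varepsilon_{kl}(\mathbf e_k+\mathbf e_l),
\qquad
S=\sum_gu_gu_g^\top,\tag{1}$$
where $\mathbf e_k$ is a standard basis vector.

Both ends of an edge lie in the support of $u_g$ only if the edge belongs to $E_g$. Hence $S_{kl}=1$ on $\Omega$, and every choice of signs gives a valid bound. Each index lies in at most $\bar d$ supports, so
$$S_{kk}\le\bar d\qquad\text{and}\qquad\|S\|\le4\bar dn/r,\tag{2}$$
where the operator norm $\|S\|$ is bounded using the absolute row sums.

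The following lemma shows that these two properties control precision.

**Lemma 1.** *In a regular experiment, let $B=A+S$ be valid with all $S_{kk}\le\bar d$. For every $\theta\in[-1,1]^{2n}$,*
$$\operatorname{Var}_\theta(\hat V_B)\le C\,\frac{\|S\|}{n}\Big(1+\frac{\theta^\top S\theta}{n}\Big).$$

A poor choice of signs can increase the variance, but it then also increases the upward bias. This is why safety holds for all signs.

**Theorem 1.** *Consider a regular experiment, and let $0<\delta\le1/2$ and $n\ge C\delta^{-3}$. There is a distribution on finitely many admissible bounds $B$ with the following properties.*

1. *Every $\hat V_B$ in its support is conservative in expectation and $\delta$-safe.*
2. *For every $\theta\in[-1,1]^{2n}$, with probability at least $e^{-CL(\delta)}$ over $B$, the estimator $\hat V_B$ is $\delta$-accurate at $\theta$ and satisfies $\operatorname E_\theta(\hat V_B-v(\theta))^2\le\delta^2$.*

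By averaging, for any prior on $[-1,1]^{2n}$, one of these bounds is $\delta$-accurate on a set of prior probability at least $e^{-CL(\delta)}$.

## 6 No Estimator Is Accurate Much More Often

A general estimator could test many features of the data and switch between bounds. The next theorem shows that this affects only the constant in the exponent.

**Theorem 2.** *For every $\delta\le\delta_0$, there is $n_0=n_0(\delta,d,p,\alpha)$ such that the following holds. In any regular experiment with $n\ge n_0$, every $\delta$-safe variance estimator is $\delta$-accurate on at most a share $e^{-cL(\delta)}$ of $\{\pm1\}^{2n}$.*

The usual impossibility argument compares two priors that generate the same data but different variances. That argument does not suffice here, because the estimator may be accurate only on a rare set with arbitrary structure. We need an alternative prior that imitates the data generated by that set.

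The proof first reduces the problem to Gaussian observations. It then builds the alternative from the following lemma, in which $\gamma=N(0,I)$ and $*$ denotes convolution.

**Lemma 2.** *Let $0<p\le1/2$ and $0<\eta\le(p/16)^2$. In any dimension, let $R$ be symmetric with $\|R-I\|\le\eta$. Let $\nu$ have a bounded density with respect to $\gamma$, with $\operatorname{KL}(\nu\|\gamma)\le b$. There is a distribution $\nu'$ such that $\operatorname{KL}(\nu'\|N(0,R))\le3b$ and*
$$\operatorname{KL}\Big(\nu*N(0,pI)\;\Big\|\;\nu'*N\big(0,(1+p)I-R\big)\Big)\le\frac{256\,\eta^2b}{p^2\log(1/\eta)}.$$

In words, variance of size $\eta$ can be moved between signal and noise without detection unless $b$ is of order $L(\eta)$. The logarithm arises because $b$ must be shared among all noise scales between $\eta$ and $p$, and the construction can work at the scale that receives the least.

The threshold $n_0$ produced by the proof is very large. In the range of sample sizes covered by Theorem 1, we obtain a weaker exponent.

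**Proposition 1.** *Let $\delta\le\delta_0$ and $n\ge C\delta^{-3}$. In any regular experiment, every $\delta$-safe variance estimator is $\delta$-accurate on at most a share $e^{-c/\delta}$ of $\{\pm1\}^{2n}$.*

## 7 The Value of Background Information

Let $M$ be the experimenter's background information. It may be related to $\theta$ in any way, but $(M,\theta)$ is independent of the assignment. The experimenter selects an estimator $\hat V_M$. As in Harshaw et al. (2021), wrong information must not compromise validity, so we require every estimator that can be selected to be $\delta$-safe.

**Corollary 1.** *Consider a regular experiment.*

1. *Under the conditions of Theorem 1, draw $N\ge5e^{CL(\delta)}$ bounds independently from its distribution. For every $\theta\in[-1,1]^{2n}$, with probability at least $0.99$, the list contains a bound whose estimator is $\delta$-accurate at $\theta$.*
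2. *Under the conditions of Theorem 2, let $\theta$ be uniform on $\{\pm1\}^{2n}$. If $\hat V_M$ is $\delta$-accurate at $\theta$ with probability at least $1/2$ over $(M,\theta)$, then the mutual information satisfies $I(M;\theta)\ge cL(\delta)/2-\log2$.*

The list in the first part is drawn without reference to $\theta$. The list and a position in it therefore carry at most $\log N$ nats about $\theta$, and the two parts match up to constants. Inverting $L$ shows that $b$ bits buy an error of order $\sqrt{\log b/b}$ when $b$ is large and $n$ is sufficiently large given $b$.

Letting $\delta$ tend to zero slowly in Theorem 1 gives a further consequence. For any $N_n\to\infty$ and any bounded sequence of outcomes, a random list of $N_n$ admissible bounds contains, with probability tending to one, a bound whose estimator has vanishing mean squared error for the true normalized variance. An arbitrarily slowly growing amount of correct information thus removes the obstacle to consistency.

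## 8 Concluding Remarks

In regular experiments, admissible quadratic bounds convert information into accuracy at the best possible large-sample rate.

A small amount of information need not be easy to obtain. The bits in Corollary 1 concern the actual potential outcomes, and we do not claim that covariates will supply them. Nor can they be replaced by picking the smallest realized estimate. In Section 2, the cancellation that removes the bias can equally be applied to the realized $\hat\tau_i$, which drives the estimate toward zero.

We have not determined the constant in the exponent or how it depends on $d$ and $p$. It also remains open whether Theorem 2 holds for sample sizes polynomial in $1/\delta$.

# Supplement

## S1 Results Used from the Literature

### S1.1 The Ornstein–Uhlenbeck Flow

For $X\sim\nu$ and an independent $G\sim\gamma$, let $P_t\nu$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$. Relative entropy decays along this flow (Bakry et al., 2014, Chapter 5):
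$$\operatorname{KL}(P_t\nu\|\gamma)\le e^{-2t}\operatorname{KL}(\nu\|\gamma).$$
Let $B\sim N(0,uI)$, and let $N\sim N(0,s^2I)$ be independent of $(W,B)$. Applying the decay to the conditional law of $B/\sqrt u$ given $W$ yields the strong data processing inequality
$$I(W;B+N)\le\frac{u}{u+s^2}\,I(W;B).\tag{S1}$$

Suppose $\nu$ has a bounded density with respect to $\gamma$. The squared speed of the flow in the Wasserstein metric $W_2$ is at most the relative Fisher information, which equals the rate of entropy decay (Otto & Villani, 2000). By the Cauchy–Schwarz inequality, for $0<t<t'$,
$$W_2(P_t\nu,P_{t'}\nu)^2\le(t'-t)\big\{\operatorname{KL}(P_t\nu\|\gamma)-\operatorname{KL}(P_{t'}\nu\|\gamma)\big\}.\tag{S2}$$

### S1.2 Invariance

An *ensemble* is a centered random vector with identity covariance. A polynomial in independent ensembles is *multilinear* if each monomial has at most one variable from each ensemble. The *influence* $\operatorname{Inf}_i$ is the sum of squared coefficients of the monomials that involve ensemble $i$.

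Suppose each ensemble is standard Gaussian or is defined on a finite space with atoms of probability at least $\beta$. Hypercontractivity then gives
$$\operatorname E|P|^3\le C_{\ell,\beta}(\operatorname EP^2)^{3/2}$$
for every multilinear $P$ of degree at most $\ell$ (Mossel et al., 2010, Section 3.2). We need their invariance principle with only some of the ensembles replaced, so we repeat the short argument.

**Lemma S1.** *For all $\ell,\beta,\epsilon>0$, there is $\kappa>0$ with the following property. Let $P$ be multilinear in such ensembles, with degree at most $\ell$ and variance at most one. Replacing any set of ensembles of influence at most $\kappa$ by standard Gaussian ones changes $\operatorname E\Psi(P)$ by at most $\epsilon$, for every 1-Lipschitz $\Psi$.*

*Proof.* First let $\Psi$ have a bounded third derivative, and replace the ensembles one at a time. Given the others, the part of $P$ that involves ensemble $i$ is linear in that ensemble. Its first two conditional moments are therefore unchanged by the replacement.

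By Taylor's theorem and hypercontractivity, the step costs at most $C_{\ell,\beta}\|\Psi'''\|_\infty\operatorname{Inf}_i^{3/2}$. The influences sum to at most $\ell$, so the total cost is at most $C_{\ell,\beta}\|\Psi'''\|_\infty\ell\sqrt\kappa$. Finally, a 1-Lipschitz function is uniformly within $\epsilon/4$ of one whose third derivative is $O(\epsilon^{-2})$. ∎

## S2 Proofs

### S2.1 Lemma 1: Precision of the Estimators

*Proof.* Call two indices *near* if they belong to the same unit or to adjacent units. Let $x_k=\theta_k\mathbf 1[k\in O]/\pi_k$ and $e=x-\theta$. The $e_k$ are centered and bounded by $1/p$.

For pairs that are not near, $A_{kl}=0$ and $\pi_{kl}=\pi_k\pi_l$. Their term in $n\hat V_B$ is thus $S_{kl}x_kx_l$, and
$$n\hat V_B=\theta^\top S\theta+2\theta^\top Se+e^\top Se+\sum_{k,l\text{ near}}R_{kl}.$$
Here $R_{kl}$ depends only on whether $k$ and $l$ are observed. It is bounded by a constant, because $|S_{kl}|\le\bar d$, $|A_{kl}|\le1/p$ and all nonzero denominators are at least $p^2$.

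The last sum has $O(n)$ terms, each independent of all but $O(1)$ of the others. Its variance is at most $Cn$. Local dependence also gives
$$\operatorname{Var}(\theta^\top Se)\le C|S\theta|^2\le C\|S\|\,\theta^\top S\theta .$$

Next consider $\operatorname{Cov}(e_ke_l,e_se_t)$. It vanishes if one of the four indices is near none of the other three. It also vanishes if neither of $k,l$ is near either of $s,t$. In every other case, both $s$ and $t$ are within two steps of $\{k,l\}$. Each pair $(k,l)$ therefore has nonzero covariance with $O(1)$ pairs, and
$$\operatorname{Var}(e^\top Se)\le C\sum_{k,l}S_{kl}^2\le C\|S\|\operatorname{tr}S\le Cn\|S\|.$$

Finally, $\|S\|\ge1$ because $S$ has an entry equal to one. Combining the three bounds and dividing by $n^2$ proves the lemma. ∎

### S2.2 Theorem 1: Admissible Bounds That Are Often Accurate

*Proof.* For each choice of signs in (1), let $S'$ minimize the trace over the compact set of valid slacks with $S'\preceq S$. Then $B=A+S'$ is admissible, and $S'$ inherits (2).

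Write $\sigma=\theta^\top S'\theta/n$. By Lemma 1, $\operatorname{Var}(\hat V_B)\le C_1(1+\sigma)/r$ for a constant $C_1$. Take $r=\lceil8C_1/(\alpha\delta^2)\rceil$, which is at most $n$ under the stated condition.

*Safety.* We have $(\sigma+\delta)^2\ge\delta^2(1+\sigma)$. Chebyshev's inequality gives
$$\Pr(\hat V_B<v-\delta)\le\frac{C_1(1+\sigma)}{r(\sigma+\delta)^2}\le\alpha .$$

*Accuracy.* Suppose $\sigma\le\delta/2$. Then $\operatorname{Var}(\hat V_B)\le\alpha\delta^2/4$. The estimator is therefore $\delta$-accurate, and its mean squared error is at most $\delta^2$.

*Probability of a small bias.* Put $t_{kl}=\theta_k+\theta_l\in[-2,2]$ and $h^2=\delta n/(6\bar d^2r)$. The condition $n\ge C\delta^{-3}$ ensures $h\ge100$. If $|u_g^\top\theta|\le h$ for all groups, then $\sigma\le\theta^\top S\theta/n\le\delta/2$.

The variable $u_g^\top\theta=\sum_{E_g}\varepsilon_{kl}t_{kl}$ has variance $s^2\le8n/r$. If $s\le h/2$, it lies in $[-h,h]$ with probability at least $3/4$. Otherwise, the Berry–Esseen theorem bounds the error of the normal distribution function by $\sum|t_{kl}|^3/s^3\le2/s$. The standard normal density exceeds $0.05$ on $[-2,2]$, so
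$$\Pr(|u_g^\top\theta|\le h)\ge\frac{0.1h-4}{s}\ge\frac{0.06h}{\sqrt{8n/r}}\ge\frac{\sqrt\delta}{120\bar d}.$$

Different groups use independent signs. Hence $\sigma\le\delta/2$ with probability at least
$$\big(\sqrt\delta/(120\bar d)\big)^{3\bar d^2r}\ge e^{-CL(\delta)}.\qquad∎$$

### S2.3 Lemma 2: Moving Variance Between Signal and Noise

*Proof.* **Choosing a scale.** Let $X\sim\nu$. Let $\nu_u$ be the law of $(X+\sqrt u\,G)/\sqrt{1+u}$, which is $P_t\nu$ at $t=\frac12\log(1+u)$. Put $\lambda=4\eta$ and $J=\lfloor p/(2\lambda)\rfloor$, and define
$$\Delta_j=\operatorname{KL}(\nu_{(j-1)\lambda}\|\gamma)-\operatorname{KL}(\nu_{j\lambda}\|\gamma),\qquad j=2,\dots,J.$$
These numbers are nonnegative and sum to at most $b$. Moreover,
$$\sum_{j=2}^J\frac1j\ge\log\frac{J+1}2\ge\log\frac p{16\eta}\ge\frac12\log\frac1\eta .$$
Some $j$ therefore satisfies
$$j\Delta_j\le\frac{2b}{\log(1/\eta)}.\tag{S3}$$
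Fix this $j$. Set $u=j\lambda\le p/2$ and $\rho^2=(1+u-\lambda)/(1+u)$.

**Coupling.** By (S2), $W_2(\nu_{u-\lambda},\nu_u)^2\le\lambda\Delta_j/2$. Let $B\sim N(0,uI)$ be independent of $X$, and rescale an optimal coupling by $\sqrt{1+u-\lambda}\le\sqrt2$. This gives a random vector $T$, defined jointly with $(X,B)$, such that
$$\rho(X+B)+T\sim\nu*N\big(0,(u-\lambda)I\big),\qquad\operatorname E|T|^2\le\lambda\Delta_j .$$

Let $T'$ have the same conditional law as $T$ given $X$, and let it be conditionally independent of $(B,T)$. Then $B$ is independent of $(X,T')$.

Since $1-\rho^2=\lambda/(1+u)\ge2\eta$, the matrix $\Gamma=R-\rho^2I$ satisfies $\Gamma\succeq\eta I$. Define
$$\nu'=\operatorname{Law}(\rho X+T')*N(0,\Gamma).$$

**The first bound.** If $X$ had law $\gamma$ and $T'$ were zero, this construction would produce $N(0,R)$. The chain rule and convexity of relative entropy give
$$\operatorname{KL}(\nu'\|N(0,R))\le b+\frac{\operatorname E|T'|^2}{2\eta}\le b+2\Delta_j\le3b .$$

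**The second bound.** Let $N_1$ and $N_2$ be $N(0,s^2I)$ vectors, independent of each other and of everything else, where $s^2=(p-u+\lambda)/2\ge p/4$. Using $\rho^2u+2s^2=1+p-\rho^2$, we have
$$\begin{aligned}
\rho X+(T+N_1)+(\rho B+N_2)&\sim\nu*N(0,pI),\\
\rho X+(T'+N_1)+(\rho B+N_2)&\sim\nu'*N\big(0,(1+p)I-R\big).
\end{aligned}$$

Given $X$, the two bracketed terms have the same marginal laws in both lines, and they are independent in the second line. By data processing, the relative entropy between the two lines is at most
$$I(T+N_1;\,\rho B+N_2\mid X).$$

Apply (S1) to $\rho B$ with $W=(X,T+N_1)$, recalling that $(B,N_2)$ is independent of $X$. This gives
$$I(T+N_1;\,\rho B+N_2\mid X)\le\frac u{s^2}\,I(T+N_1;B\mid X)\le\frac u{s^2}\,I(T+N_1;T\mid X).$$
The last mutual information is at most $\operatorname E|T|^2/(2s^2)$, by comparison with the law of $N_1$. The relative entropy is thus at most
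$$\frac{u\lambda\Delta_j}{2s^4}\le\frac{128\,\eta^2\,j\Delta_j}{p^2},$$
and (S3) completes the proof. ∎

### S2.4 Reduction to a Testing Problem

A *two-outcome model* has $m$ units with signs $\theta=(a_i,b_i)_{i\le m}$. Independently across units, $a_i$ is revealed with probability $p_i$ and $b_i$ is revealed otherwise, where $p_i\ge p$ and $q_i=1-p_i\ge p$. The record $X_i$ states which sign was revealed and its value.

A *test* is a function $F(X)\in[0,1]$, and its acceptance probability is $g(\theta)=\operatorname E_\theta F(X)$. Let $\mu_\zeta$ be the law under which the units are independent, each sign is uniform and $\operatorname Ea_ib_i=-\zeta$. The marginal law of each record does not depend on $\zeta$.

**Lemma S2.** *In a regular experiment, suppose a $\delta$-safe estimator is $\delta$-accurate on a share at least $2w$ of $\{\pm1\}^{2n}$. Then there are a two-outcome model with $n/(d+1)\le m\le n$, a test, and a function*
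$$\phi(\theta)=\frac1n\sum_{i=1}^m(s_ia_i+s_i'b_i-2a_ib_i),\qquad|s_i|,|s_i'|\le4d/p,$$
*such that $g(\theta)\le\alpha$ whenever $\phi(\theta)>3\delta$, and*
$$\mu_0\big(g\ge1-\alpha,\ |\phi|\le\delta\big)\ge2w-2e^{-cn\delta^2}.$$

*Proof.* Choose $m\ge n/(d+1)$ pairwise nonadjacent units. Their exposures are mutually independent. By averaging, we can fix the outcomes of all other units so that the conditional share of accuracy is at least $2w$.

The matrix $A$ vanishes between distinct chosen units, and it equals $-1$ between the two indices of one unit. Since $a_i^2=b_i^2=1$, we obtain $v=v_0+\phi$ for a constant $v_0$ and a function $\phi$ of the stated form.

A chosen unit may receive neither $e_1$ nor $e_0$. Set $p_i=\pi_i/(\pi_i+\pi_{n+i})$. The actual observations on the chosen units can be generated from $X$ by deleting record $i$ independently with probability $1-\pi_i-\pi_{n+i}$. We can then draw $Z$ from its conditional law given which of these outcomes are observed, and compute $\hat V$. None of this requires knowledge of $\theta$ beyond $X$.

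Let $F(X)$ be the resulting conditional probability that $\hat V\le v_0+2\delta$. Safety gives $g\le\alpha$ when $\phi>3\delta$. Accuracy at $\theta$ gives $g(\theta)\ge1-\alpha$ when $|\phi(\theta)|\le\delta$. Finally, Hoeffding's inequality gives $\mu_0(|\phi|>\delta)\le2e^{-cn\delta^2}$. ∎

### S2.5 Theorem 2: The Bound for All Estimators

**Lemma S3.** *There are $c_1,\eta_0>0$, depending only on $(p,\alpha)$, with the following property. For $\eta\le\eta_0$ and $w=e^{-c_1L(\eta)}$, there is $\epsilon_0=\epsilon_0(\eta,p,\alpha)>0$ such that no test in any two-outcome model satisfies both*
$$\mu_0(g\ge1-\alpha)\ge w\qquad\text{and}\qquad\mu_\eta(g>\alpha)\le\epsilon_0 .$$

*Proof.* Assume $\eta\le(p/16)^2$, and suppose a test satisfies both inequalities. Set
$$\omega=\frac{1-2\alpha}4,\qquad b=\log\frac4w,\qquad\Lambda=\frac{3b+1}\omega,\qquad\epsilon=\min\Big\{\frac{w\omega}8,\ \frac{we^{-\Lambda}}{20}\Big\}.$$
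We specify $\epsilon_0$ in Step 2, and $c_1$ and $\eta_0$ in Step 4.

**Step 1: Approximation by a polynomial.** Let $\chi_i$ indicate that $a_i$ is revealed, and define
$$U_i=\Big(\frac{a_i\chi_i}{\sqrt{p_i}},\ \frac{b_i(1-\chi_i)}{\sqrt{q_i}},\ \frac{\chi_i-p_i}{\sqrt{p_iq_i}}\Big).$$
Under the marginal law of $X_i$, this is an ensemble on four atoms of probability at least $p/2$. Together with the constant, it spans all functions of $X_i$. Thus $F$ is a multilinear polynomial in $U$ whose squared coefficients sum to at most one. Write $F_k$ for its part of degree $k$.

For a polynomial $P$, let $\bar P$ be obtained by setting the third variable of each unit to zero. We have $\operatorname E[U_i\mid\theta]=(y_i,0)$, where $y_i=(\sqrt{p_i}\,a_i,\sqrt{q_i}\,b_i)$. Hence $g(\theta)=\bar F(y)$.

Call a product law on $\theta$ *mixed* if each unit follows either $\mu_0$ or $\mu_\eta$. Under a mixed law, $y_i$ is centered, with covariance at most $(1+\eta)(1-p)I\preceq(1-p/2)I$. Monomials on different sets of units are orthogonal. For every multilinear $P$ with homogeneous parts $P_k$, it follows that
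$$\operatorname E\bar P(y)^2\le\sum_k(1-p/2)^k\operatorname EP_k(U)^2.\tag{S4}$$

Let $Q=\sum_{k\le\ell}(1-t)^kF_k$. Without the truncation at $\ell$, this sum is the average of $F$ after resampling each record with probability $t$, so it lies in $[0,1]$. The truncation changes it by at most $(1-t)^\ell$ in $L^2$.

Apply (S4) to $F-Q$. Choosing $t$ small and then $\ell$ large, depending only on $(\epsilon,p)$, we obtain
$$\operatorname E\operatorname{dist}(Q(U),[0,1])\le\epsilon,\qquad\operatorname E|g(\theta)-\bar Q(y)|\le\epsilon\tag{S5}$$
under every mixed law.

**Step 2: Passage to Gaussian variables.** Take $\kappa$ from Lemma S1 with $\beta=p/4$. Let $H$ be the set of units whose influence on $Q$ exceeds $\kappa$. Then $|H|\le\ell/\kappa$. Put $\epsilon_0=\epsilon\,2^{-\ell/\kappa}$, which does not depend on $m$ or on the test.

For $\zeta\in\{0,\eta\}$, let $\tilde\mu_\zeta$ follow $\mu_0$ on $H$ and $\mu_\zeta$ elsewhere. The density of $\tilde\mu_\eta$ with respect to $\mu_\eta$ is at most $2^{|H|}$, so
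$$\tilde\mu_\eta(g>\alpha)\le\epsilon.\tag{S6}$$
Since $\epsilon<w$, this shows in particular that some units lie outside $H$.

Write $h=y_H$, which is uniformly distributed over its possible values. Outside $H$, the vector $y$ has covariance $\Sigma_\zeta=\Sigma^{1/2}R_\zeta\Sigma^{1/2}$. Here $\Sigma$ is diagonal with entries $p_i,q_i$, and $R_\zeta$ is block diagonal with blocks $\left(\begin{smallmatrix}1&-\zeta\\-\zeta&1\end{smallmatrix}\right)$. Let $Y_\zeta\sim N(0,\Sigma_\zeta)$ be independent of $h$. Define
$$f_h(x)=\min\{1,\max\{0,\bar Q(h,x)\}\},\qquad g_{h,\zeta}(x)=\operatorname Ef_h(x+N_\zeta),$$
where $N_\zeta\sim N(0,I-\Sigma_\zeta)$ is independent noise.

We use Lemma S1 twice. First, replace the $U_i$ outside $H$ by Gaussians in the first inequality of (S5). Then take the conditional expectation of $Q$ given $h$ and the first two Gaussian variables of each unit. Distance to $[0,1]$ is convex, so for $G\sim\gamma$,
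$$\operatorname E|f_h(G)-\bar Q(h,G)|=\operatorname E\operatorname{dist}(\bar Q(h,G),[0,1])\le2\epsilon .$$
The noise $N_\zeta$ is centered and independent across units, so averaging $\bar Q(h,x+N_\zeta)$ over it gives $\bar Q(h,x)$. Also $Y_\zeta+N_\zeta\sim\gamma$. Jensen's inequality yields
$$\operatorname E|g_{h,\zeta}(Y_\zeta)-\bar Q(h,Y_\zeta)|\le2\epsilon.\tag{S7}$$

Second, express $\bar Q(y)$ in terms of the standardized vectors $\operatorname{Cov}(y_i)^{-1/2}y_i$ under $\tilde\mu_\zeta$. These are ensembles with atoms of probability at least $1/8\ge\beta$. Because $\operatorname{Cov}(y_i)\preceq I$, the variance and the influences are no larger than those of $Q$. Lemma S1 therefore lets us replace $y$ outside $H$ by $Y_\zeta$ at cost $\epsilon$. Combining this with (S5) and (S7),
$$\big|\operatorname E\Psi(g_{h,\zeta}(Y_\zeta))-\operatorname E_{\tilde\mu_\zeta}\Psi(g)\big|\le4\epsilon\tag{S8}$$
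for every 1-Lipschitz $\Psi$.

**Step 3: Fixing the influential units.** Apply (S8) with $\zeta=0$ to a ramp between $1-\alpha-\omega$ and $1-\alpha$. Apply it with $\zeta=\eta$ to $(\,\cdot-\alpha)_+$, and use (S6). We get
$$\Pr\big(g_{h,0}(Y_0)\ge1-\alpha-\omega\big)\ge w-\frac{4\epsilon}\omega\ge\frac w2,
\qquad
\operatorname E\big(g_{h,\eta}(Y_\eta)-\alpha\big)_+\le5\epsilon .$$

With probability at least $w/4$ over $h$, the first event has conditional probability at least $w/4$. Among these values of $h$, there is one for which the second expectation is conditionally at most $20\epsilon/w\le e^{-\Lambda}$. Fix such an $h$.

**Step 4: The alternative prior.** Let $\nu$ be $\gamma$ conditioned on the set
$$\{x:g_{h,0}(\Sigma^{1/2}x)\ge1-\alpha-\omega\}.$$
It has a bounded density, and $\operatorname{KL}(\nu\|\gamma)\le b$. Take $\nu'$ from Lemma 2 with $R=R_\eta$.

Since $\Sigma\preceq(1-p)I$, the matrix $\Sigma^{-1}-(1+p)I$ is positive semidefinite. Add Gaussian noise with this covariance to both laws in Lemma 2, and multiply by $\Sigma^{1/2}$. The noise covariances become $I-\Sigma_0$ and $I-\Sigma_\eta$, and the relative entropy does not increase. As $f_h$ takes values in $[0,1]$, Pinsker's inequality gives
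$$1-\alpha-\omega\le\int g_{h,0}(\Sigma^{1/2}x)\,d\nu\le\int g_{h,\eta}(\Sigma^{1/2}x)\,d\nu'+\sqrt{\frac{128\,b}{p^2L(\eta)}}.$$

Let $\psi(x)=(g_{h,\eta}(\Sigma^{1/2}x)-\alpha)_+\in[0,1]$. By Step 3, its mean under $N(0,R_\eta)$ is at most $e^{-\Lambda}$. We also have $e^{\Lambda\psi}\le1+e^\Lambda\psi$. The variational formula for relative entropy gives
$$\int\psi\,d\nu'\le\frac{3b+\log\int e^{\Lambda\psi}\,dN(0,R_\eta)}{\Lambda}\le\frac{3b+1}\Lambda=\omega .$$

Combining the last two displays,
$$4\omega^2\le\frac{128}{p^2}\Big(c_1+\frac{\log4}{L(\eta)}\Big).$$
This is false if $c_1=p^2\omega^2/64$ and $\eta_0$ is small enough. ∎

*Proof of Theorem 2.* Let $\eta=3(d+1)\delta$, and take $w$ and $\epsilon_0$ from Lemma S3. Suppose the share of accuracy is at least $2w$, and apply Lemma S2. For large $n$, the resulting test has $\mu_0(g\ge1-\alpha)\ge w$.

Under $\mu_\eta$, the mean of $\phi$ is $2\eta m/n\ge6\delta$. By Hoeffding's inequality,
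$$\mu_\eta(g>\alpha)\le\mu_\eta(\phi\le3\delta)\le e^{-cn\delta^2},$$
which is at most $\epsilon_0$ for large $n$. This contradicts Lemma S3. The share is therefore below $2w$, and $2w\le e^{-cL(\delta)}$ for suitable $c$ and $\delta_0$. ∎

### S2.6 Proposition 1: A Bound for Moderate Samples

*Proof.* Let $w=e^{-c_2/\delta}/2$, $\eta=3(d+1)\delta$ and $\omega=(1-2\alpha)/4$. Suppose the share of accuracy is at least $2w$, and apply Lemma S2. For $n\ge C\delta^{-3}$, the set $\{g\ge1-\alpha,\ |\phi|\le\delta\}$ has $\mu_0$-measure at least $w$. Let $\theta$ be uniform on this set.

Form $\theta'$ by replacing each unit's pair, independently with probability $\eta$, by a fresh uniform sign and its negative. Given $\theta$, the mean of $\phi(\theta')$ is
$$(1-\eta)\phi(\theta)+2\eta m/n\ge5\delta .$$
Hoeffding's inequality gives $\operatorname Eg(\theta')\le\alpha+\omega$, whereas $\operatorname Eg(\theta)\ge1-\alpha$.

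Write $\mathrm H$ for Shannon entropy. For a coordinate $k$, let $O_k$ be the set of revealed coordinates of the other units. It is independent of whether $k$ is revealed. Define
$$D_k=\log2-\operatorname E\,\mathrm H(\theta_k\mid\theta_{O_k})\ge0 .$$

Condition on the revealed set $O$ and on its subset $R$ of replaced coordinates. The relative entropy of the records of $\theta$ with respect to those of $\theta'$ is then
$$|R|\log2-\mathrm H(\theta_R\mid\theta_{O\setminus R})\le\sum_{k\in R}\{\log2-\mathrm H(\theta_k\mid\theta_{O_k})\}.$$
By convexity, the unconditional relative entropy is at most $\eta\sum_kD_k$.

On the other hand, for every $O$, subadditivity of entropy gives
$$\log(1/w)\ge2m\log2-\mathrm H(\theta)\ge\sum_{k\notin O}\{\log2-\mathrm H(\theta_k\mid\theta_{O_k})\}.$$
Each coordinate is hidden with probability at least $p$, so $\sum_kD_k\le\log(1/w)/p$. Pinsker's inequality now yields
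$$(3\omega)^2\le\frac{\eta\log(1/w)}{2p}=\frac{3(d+1)(c_2+\delta\log2)}{2p}.$$
This is false for small enough $c_2$ and $\delta_0$. ∎

### S2.7 Corollary 1: Information Needed for Accuracy

*Proof.* By Theorem 1, the list fails to contain an accurate estimator with probability at most $(1-e^{-CL(\delta)})^N\le e^{-5}<0.01$.

For the second part, consider the event that $\hat V_M$ is $\delta$-accurate at $\theta$. It has probability at least $1/2$ under the joint law of $(M,\theta)$. By Theorem 2, it has probability at most $e^{-cL(\delta)}$ under the product of the marginals. Data processing applied to its indicator gives $I(M;\theta)\ge cL(\delta)/2-\log2$. ∎
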